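\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\KK}{\mathbf{K}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\chP}{\chi_{\mathrm P}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Computation of the exponential function of matrices by a formula that is near-optimal on half-strips of every width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a quadrature formula with $n$ resolvents for $\exp(A)$, where the numerical range of $A$ lies in the half-strip $\Re z\le0$, $|\Im z|\le b$. Its accuracy is governed by an exponent $L=L(n,b)$ defined through elliptic integrals. Once $L$ exceeds an absolute constant, the $2$-norm error in exact arithmetic is at most $(2+O(L^{-1/2}))\e^{-L}$, while every rational function with $n$ poles has worst-case error at least $(1-O(L^{-1}))\e^{-L}$. The implied constants do not depend on $n$, $b$, or the size or norm of $A$. For fixed $b$, the optimal error has exact order $n^{b/\pi}(9.289\ldots)^{-n}$. For a small tolerance $\varepsilon$ with $L_\varepsilon=\log(1/\varepsilon)\le b$, the necessary and sufficient number of resolvents is $b/\pi+\frac{4}{3\pi^2}L_\varepsilon\log(b/L_\varepsilon)+O(L_\varepsilon+\log b)$. These results improve the error bounds of Suzuki and Tanaka.
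\end{abstract}

\section{Introduction}

We consider how to compute the exponential
\[
\exp(A)=\sum_{k=0}^\infty \frac{A^k}{k!}
\]
of a matrix $A\in\mathbb C^{m\times m}$, a basic task in the time integration of differential equations \cite{Higham,HO}. For large sparse matrices, a common approach is to discretize a Cauchy integral. This produces a linear combination of resolvents, which can be evaluated in parallel and whose number measures the cost.

Talbot-type contours work well for spectra near the negative real axis \cite{TWS}. For eigenvalues with large imaginary parts, Suzuki and Tanaka \cite{ST} integrate around a half-strip, with the double exponential (DE) formula on the horizontal sides and the Gauss--Legendre formula on the vertical side. This suggests studying matrices whose eigenvalues, or whose numerical range, lie in
\[
S_b:=\{z\in\mathbb C\mid \Re z\le 0,\ |\Im z|\le b\},\qquad b>0.
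\]
The main theorems of \cite{ST} bound the error with $n$ resolvents by a multiple of $\exp(-c_An/\log n)$. The rate $c_A$ deteriorates when the spectrum becomes wide or long or approaches the imaginary axis, and the prefactors can grow exponentially with $m$.

Any such formula is a rational approximation of $\e^z$, and the best rates are known on several other sets. On the negative axis, Gonchar and Rakhmanov \cite{GR} found the $n$th-root rate $H=1/9.28902\ldots$. Aptekarev \cite{Apt} proved Magnus's conjecture that the best real approximation has error asymptotic to $2H^{n+1/2}$. The paper \cite{GR} also gives the root rate on sectors, where Xue and Zhang \cite{XZ} recently determined the limiting distribution of the poles. Long real intervals are treated in \cite{MM}. Unitary approximation on $[-\ii b,\ii b]$ is treated in \cite{JS}, where the threshold $b<(n+1)\pi$ already appears. On rectangles containing the numerical range, Tatsuoka, Miyatake and Sogabe \cite{TMS} construct approximants numerically. For fixed $b$, enclosing $S_b$ in thin shifted sectors recovers the root rate $H$, but it gives neither the order of the error nor sharp information as $b$ grows. We know of no earlier sharp estimate of either kind for half-strips.

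In this paper, we determine the best error on $S_b$ up to an absolute constant factor, for all $n$ and $b$ at once. It is of order $\e^{-L}$ for an explicit exponent $L=L(n,b)$. As $L\to\infty$, uniformly in $b$, our formula comes within a factor $2+o(1)$ of the best error, and the same bound holds for every matrix with numerical range in $S_b$. We keep the half-strip contour of \cite{ST}, but replace its two quadrature rules by a conformal map followed by the Gauss rule for the Bromwich integral.

Section~\ref{s2} introduces the map. Section~\ref{s3} states the scalar formula and its error bounds, and Section~\ref{s4} gives the matrix versions. Section~\ref{s5} compares them with \cite{ST}. The proofs are collected in Section~\ref{s6}, and Section~\ref{s7} lists open points.

Throughout, $C$ denotes a positive absolute constant that may change from line to line. The constants in $O(\cdot)$ and $\asymp$ are also absolute.

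\section{Integral formula for the exponential function}\label{s2}

\subsection{Formula with a complex contour integral}

Let $\Omega:=\mathbb C\setminus S_b$, and let $\varGamma$ be the boundary of $S_b$, oriented counterclockwise. For $z$ inside $S_b$,
\begin{equation}\label{cauchy}
\exp(z)=\frac1{2\pi\ii}\int_\varGamma\frac{\e^t}{t-z}\,\dd t .
\end{equation}
We shall write $\e^t=\e^{\varphi(t)}\e^{t-\varphi(t)}$, where $\varphi$ is a conformal map of $\Omega$ adapted to the number $n$ of nodes and $t-\varphi(t)$ is bounded.

\subsection{Choice of the parameters}

Let $\KK(k)$ and $\EE(k)$ be the complete elliptic integrals with modulus $k$. Let $\vartheta\in(\pi/2,\pi)$ solve $\KK(\sin\frac\vartheta2)=2\EE(\sin\frac\vartheta2)$. As in the half-line problem, put
\[
K:=\KK(\sin\tfrac\vartheta2)=2.3210\ldots,\quad K':=\KK(\cos\tfrac\vartheta2),\quad H:=\e^{-\pi K'/K},\quad c:=K/\pi,\quad s_0:=\e^{\ii\vartheta}.
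\]
Set $\beta:=2b/\pi$, $\mu:=n+\frac12$ and $\nu:=2n+1$. For $\tau>0$, write $s_0-\beta/\tau=\varrho\,\e^{\ii\omega}$ with $\varrho>0$ and $\vartheta<\omega<\pi$. Define
\begin{equation}\label{LM}
\mathcal L(\lambda):=c\int_0^\lambda\frac{\KK(\cos\frac\omega2)}{\sqrt\varrho}\,\dd\tau,\qquad
\mathcal M(\lambda):=b+c\int_0^\lambda\frac{\KK(\sin\frac\omega2)}{\sqrt\varrho}\,\dd\tau .
\end{equation}
Both functions increase continuously to infinity. If $\pi\mu>b$, we determine $\lambda>0$ and $L=L(n,b)$ by
\begin{equation}\label{defL}
\mathcal M(\lambda)=\pi\mu,\qquad L:=\mathcal L(\lambda).
\end{equation}
If $\pi\mu\le b$, we put $L:=0$.

\subsection{Derivation of a formula by a conformal map}

Let $\HH$ be the open upper half-plane. The Schwarz--Christoffel map
\begin{equation}\label{Z}
Z(v):=\int_\beta^v\frac{\sqrt x}{\sqrt{x-\beta}}\,\dd x
=\sqrt v\sqrt{v-\beta}+\beta\log\frac{\sqrt v+\sqrt{v-\beta}}{\sqrt\beta}
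\end{equation}
takes $\HH$ onto $\Omega\cap\HH$, with $Z(\beta)=0$ and $Z(0)=\ii b$. With $Q(s):=s^2-2s\cos\vartheta+1$, define
\begin{align}
Y(s)&:=1+c\int_s^\infty\frac{\dd x}{x^{3/2}\sqrt{Q(x)}},\qquad
\chi(v):=\int_{\lambda s_0}^vY(x/\lambda)Z'(x)\,\dd x,\label{Ychi}\\
\chP(\zeta)&:=\int_{\ii\nu}^\zeta\frac{\sqrt{x^2+\nu^2}}{x}\,\dd x
=\sqrt{\zeta^2+\nu^2}-\nu\operatorname{arsinh}\frac\nu\zeta-\ii\pi\mu .\label{chP}
\end{align}
These three functions are defined on $\HH$ cut along the segments from $0$ to $s_0$, $\lambda s_0$ and $\ii\nu$, respectively. The roots $\sqrt{Q(x)}$ and $\sqrt{x^2+\nu^2}$ behave like $x$ at infinity. Other branches are principal, and values on $\mathbb R$ are limits from above.

\begin{thm}\label{tmap}
Let $\pi\mu>b$. Then $\chi^2$ and $\chP^2$ are analytic in $\HH$. There is a univalent function $\varphi$ on $\Omega$, continuous up to $\varGamma$, such that $\varphi(\bar t)=\overline{\varphi(t)}$, $\varphi(\Omega\cap\HH)\subset\HH$, and
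\[
\chP(\varphi(Z(v)))^2=\chi(v)^2\quad(v\in\HH),\qquad
\varphi(t)-t\to L\quad(t\to\infty\text{ in }\overline\Omega).
\]
\end{thm}

With this map, \eqref{cauchy} becomes
\begin{equation}\label{cauchy2}
\exp(z)=\frac1{2\pi\ii}\int_\varGamma\e^{\varphi(t)}\,\frac{\e^{t-\varphi(t)}}{t-z}\,\dd t .
\end{equation}

\begin{rem}
The function $Y$ comes from the solution of the half-line problem in \cite{GR}; see also \cite[Sect.~3]{XZ}. Our starting point is that the same function serves for every half-strip when it is read in the variable $v$ of \eqref{Z}.
\end{rem}

\section{Approximation formula for the exponential function by numerical integration}\label{s3}

\subsection{Approximation formula and its error}

The diagonal Pad\'e approximant of $\e^\zeta$ is
\[
R_n(\zeta)=\frac{P_n(\zeta)}{P_n(-\zeta)}=(-1)^n+\sum_{j=1}^n\frac{a_j}{\zeta-\zeta_j},\qquad
P_n(\zeta):=\sum_{k=0}^n\frac{(2n-k)!}{k!\,(n-k)!}\zeta^k .
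\]
In \eqref{cauchy2}, we replace $\e^{\varphi(t)}$ by $R_n(\varphi(t))$, collect the residues in $\Omega$, and adjust the constant term. The result is
\begin{equation}\label{rn}
r_n(z):=2(-1)^n\e^{-L}+\sum_{j=1}^n\frac{w_j}{z-z_j},\qquad
z_j:=\varphi^{-1}(\zeta_j),\quad w_j:=\frac{a_j\,\e^{z_j-\zeta_j}}{\varphi'(z_j)} .
\end{equation}
We measure it against
\[
E_n(b):=\inf_r\sup_{z\in S_b}|\e^z-r(z)|,
\]
where $r$ runs over all complex rational functions with at most $n$ poles in $\mathbb C$, counted with multiplicity.

\begin{thm}\label{tscalar}
There is an absolute constant $L_0>0$ with the following property. If $b>0$ and $L=L(n,b)\ge L_0$, then all $\zeta_j$ lie in $\varphi(\Omega)$, so that $r_n$ is well defined, and
\begin{equation}\label{main}
\Bigl(1-\frac CL\Bigr)\e^{-L}\le E_n(b)\le\sup_{z\in S_b}|\e^z-r_n(z)|\le\Bigl(2+\frac C{\sqrt L}\Bigr)\e^{-L}.
\end{equation}
Moreover, $E_n(b)\asymp\e^{-L(n,b)}$ for all $n\ge0$ and $b>0$.
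\end{thm}

\begin{rem}
For $\varphi(t)=t$, the replacement above amounts to a Gauss rule of Salzer's type \cite{Salzer}; see \cite{TWS} for the link between such rules and rational approximation. Conformal transplantation of quadrature rules is developed in \cite{HT}. The use of a modified Pad\'e approximant with a nearly circular error curve follows Braess and Trefethen; on a disk, a shift of the origin suffices \cite{Tre}.
\end{rem}

\subsection{Choice of $n$}

Let $N(b,\varepsilon)$ be the least $n$ with $E_n(b)\le\varepsilon$. The next theorem makes \eqref{defL} explicit in its two extreme regimes.

\begin{thm}\label{tasym}
(i) If $0<b\le\mu$, then
\[
\e^{-L}=H^{\mu}\Bigl(\frac{G\mu}{b}\Bigr)^{b/\pi}\exp\bigl(O(b^2/\mu)\bigr),\qquad G:=\frac{2\e\pi^3}{K^2}\approx31.29 .
\]
In particular, for fixed $b$, the exact order of $E_n(b)$ as $n\to\infty$ is $n^{b/\pi}H^n$.

(ii) There is an absolute $\varepsilon_0>0$ such that, if $0<\varepsilon\le\varepsilon_0$ and $L_\varepsilon:=\log(1/\varepsilon)\le b$, then
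\begin{equation}\label{count}
N(b,\varepsilon)=\frac b\pi+\frac4{3\pi^2}L_\varepsilon\log\frac b{L_\varepsilon}+O(L_\varepsilon+\log b).
\end{equation}
Formula \eqref{rn} reaches the tolerance $\varepsilon$ with an $n$ that satisfies the same estimate.
\end{thm}

\begin{rem}
As $b\to0$, the upper bound in \eqref{main} becomes $(2+O(n^{-1/2}))H^{n+1/2}$, in agreement with \cite{Apt}. Hence, for rational functions with real coefficients such as $r_n$, no smaller number can replace $2$ uniformly in $b$.
\end{rem}

\section{Approximation formula for the exponential function of matrices}\label{s4}

Substituting $A$ into \eqref{rn} gives
\begin{equation}\label{rA}
\exp(A)\approx r_n(A)=2(-1)^n\e^{-L}I+\sum_{j=1}^nw_j(A-z_jI)^{-1}.
\end{equation}
The numerical range $W(A):=\{x^*Ax\mid\|x\|_2=1\}$ lies in $S_b$ exactly when $A+A^*$ is negative semidefinite and $\|A-A^*\|_2\le2b$. For these matrices, the scalar bound holds with no additional factor.

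\begin{thm}\label{tmat}
Let $b>0$ and $L=L(n,b)\ge L_0$. For every $m$ and every $A\in\mathbb C^{m\times m}$ with $W(A)\subset S_b$,
\[
\|\exp(A)-r_n(A)\|_2\le\Bigl(2+\frac C{\sqrt L}\Bigr)\e^{-L}.
\]
For each $m$, every rational function with at most $n$ poles has worst-case error at least $(1-C/L)\e^{-L}$ over these matrices.
\end{thm}

If we assume only a condition on the eigenvalues, as in \cite{ST}, the rate is unchanged.

\begin{thm}\label{teig}
Let the eigenvalues of $A$ lie in the interior of $S_b$, and let $\varGamma_A\subset S_b$ be a closed contour surrounding them once. If $L\ge L_0$, then in any matrix norm
\[
\|\exp(A)-r_n(A)\|\le\Bigl(2+\frac C{\sqrt L}\Bigr)\e^{-L}\cdot\frac1{2\pi}\oint_{\varGamma_A}\|(tI-A)^{-1}\|\,|\dd t| .
\]
\end{thm}

\section{Comparison with the existing formula}\label{s5}

Let $A$ have eigenvalues $\lambda_i$ in the open left half-plane, and put $\eta_A=\min_i|\Re\lambda_i|$. The formula of \cite{ST} uses $4n_1+2+n_2$ resolvents and a parameter $\alpha>\max_i|\Im\lambda_i|+2\pi$. Theorems 4.1 and 4.2 there bound its error by
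\[
C_1\exp\Bigl(-\frac{2\pi dn_1}{\log(4dn_1)}\Bigr)+C_2\,\rho^{-2n_2},\qquad
\tan d<\min_i\frac{\alpha-|\Im\lambda_i|-2\pi}{|\Re\lambda_i|+\log2},\quad \log\rho<\frac{\eta_A}\alpha,
\]
where $C_1$ and $C_2$ contain $(m-1)$th powers. Our results improve this in three respects.

First, for the same matrices, Theorems~\ref{teig} and~\ref{tasym}(i) give geometric convergence, like $n^{b/\pi}H^n$ for any fixed $b>\max_i|\Im\lambda_i|$.

Second, $\rho^{-2n_2}\le\varepsilon$ requires $n_2>\alpha L_\varepsilon/(2\eta_A)$, so the width multiplies the number of digits. When $W(A)\subset S_b$, the leading term $b/\pi$ of \eqref{count} is independent of $\varepsilon$, and nothing depends on $m$, $\eta_A$ or $\|A\|$.

Third, the lower bound applies to every choice of contour, nodes and weights. It is a worst-case bound over $S_b$, so a method tailored to one matrix may still do better.

\section{Proofs}\label{s6}

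Unless stated otherwise, $\pi\mu>b$. We use the abbreviations
\[
\kappa:=\beta/\lambda,\qquad\kappa':=\kappa/(1+\kappa)\in(0,1),\qquad\Lambda:=\lambda/\sqrt{1+\kappa}.
\]

\subsection{Proof of Theorem~\ref{tmap}}

We need three integrals, which are evaluated in Appendix~\ref{app}.

\begin{lem}\label{lint}
For $x>-1$ and $0<\omega<\pi$, let
$F_x(\omega):=\int_{\e^{\ii\omega}}^\infty s^{-x-1}(s^2-2s\cos\omega+1)^{-1/2}\,\dd s$,
with the root behaving like $s$ at infinity. Let $J:=c\int_{s_0}^\infty s^{-3/2}Q(s)^{-1/2}\log s\,\dd s$. Then
\[
F_{-1/2}(\omega)=\KK(\cos\tfrac\omega2)-\ii\KK(\sin\tfrac\omega2),\qquad
cF_{1/2}(\vartheta)=-1,\qquad \Re J+\frac{K'}K\Im J=-2 .
\]
\end{lem}

\begin{lem}\label{lY}
(a) $Y$ changes sign across its cut, and $Y^2$ has a simple zero at $s_0$.

(b) On $(0,\infty)$, $Y$ is decreasing and $Y>1$. On $(-\infty,0)$, $\Re Y=1$ and $\Im Y$ increases from $0$ to $\infty$.

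(c) Put $\tilde Y:=Y$ for $s<0$ and $\tilde Y:=-Y$ for $s>0$. Then $\tilde Y(s)=1-p(s)/\sqrt s$, where $p$ is positive and real-analytic on $\mathbb R$. For large $|s|$,
\begin{equation}\label{pinf}
p(s)=|s|^{-1}p_\infty(1/s)\quad(s<0),\qquad p(s)=2\sqrt s+s^{-1}p_\infty(1/s)\quad(s>0),
\end{equation}
where $p_\infty$ is analytic at $0$ and $p_\infty(0)=2c/3$.
\end{lem}

\begin{proof}
Lemma~\ref{lint} gives $Y(s_0)=0$. The derivative $Y'=-cs^{-3/2}/\sqrt Q$ changes sign across the cut and has an inverse square root singularity at $s_0$. This proves (a). Part (b) follows because $\sqrt Q$ is positive for $s>0$ and negative for $s<0$.

On both half-axes, $\tilde Y'=cs^{-3/2}|Q|^{-1/2}$. Termwise integration near $0$ gives $\tilde Y=c_*-p(s)/\sqrt s$ with $p$ real-analytic and $p(0)=2c$. By (a), the constant $c_*$ is the same on both sides. It is real because $\tilde Y$ is real for $s>0$, and its real part is $1$ because $\Re\tilde Y=1$ for $s<0$. Away from $0$, analyticity is clear and positivity follows from (b). Finally, expansion at infinity gives $Y=1+s^{-3/2}p_\infty(1/s)$, hence \eqref{pinf}.
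\end{proof}

It follows that $\chi$ changes sign across its cut. Thus $\chi^2$ is analytic in $\HH$ and continuous up to $\mathbb R$, with a triple zero at $\lambda s_0$. Likewise, $\chP^2$ is analytic in $\HH$ with a triple zero at $\ii\nu$.

\begin{lem}\label{lL}
We have $L\asymp\Lambda$, and
\begin{gather}
L-\ii\pi\mu=c\int_{s_0}^\infty\frac{Z(\lambda s)}{s^{3/2}\sqrt{Q(s)}}\,\dd s,\label{period}\\
\chi(v)-Z(v)\to L-\ii\pi\mu\qquad(v\to\infty\text{ in }\overline\HH).\label{chiinf}
\end{gather}
\end{lem}

\begin{proof}
In \eqref{LM}, $\varrho\asymp1+\beta/\tau$ and $\pi/2\le\KK(\cos\frac\omega2)\le K'$. Hence
\begin{equation}\label{Lsize}
\mathcal L(\tau)\asymp\tau(1+\beta/\tau)^{-1/2}\qquad(\tau>0),
\end{equation}
which gives $L\asymp\Lambda$. Now regard the right side of \eqref{period} as a function of $\lambda$. As $\lambda\to0$, it tends to $\ii b\,cF_{1/2}(\vartheta)=-\ii b$ by dominated convergence. Its derivative is
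\[
c\int_{s_0}^\infty\frac{\dd s}{\sqrt{s-\kappa}\sqrt{Q(s)}}=c\,\varrho^{-1/2}F_{-1/2}(\omega),\qquad \varrho\,\e^{\ii\omega}=s_0-\kappa,
\]
by the substitution $s=\kappa+\varrho x$. So it equals $\mathcal L(\lambda)-\ii\mathcal M(\lambda)$, which proves \eqref{period}. Integration by parts in \eqref{Ychi} then gives \eqref{chiinf}, because $Y(s_0)=0$ and $(Y(v/\lambda)-1)Z(v)\to0$.
\end{proof}

We next trace the image of the real axis, using $\dd\chi=Y\,\dd Z$, Lemma~\ref{lY}(b) and \eqref{chiinf}.
\begin{itemize}
\item For $v<0$, we have $\Im Z=b$ and $\Re\chi=\Re Z+L$. So $\chi$ traces the graph of an increasing convex function on $(-\infty,L)$, with limiting height $b-\pi\mu$ at $-\infty$.
\item We have $-\chi(0+)=\chi(0-)$. For $0<v<\beta$, the point $-\chi$ moves vertically upward on the line $\Re\eta=L$ of the image plane, whose variable we call $\eta$.
\item For $v>\beta$, the point $\chi$ moves to the right on the line $\Im\eta=-\pi\mu$. Hence $\chi(\beta)=-L-\ii\pi\mu$.
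\end{itemize}
The first two pieces form a curve $\gamma$ ending at $L+\ii\pi\mu$. Together with the ray $\{x+\ii\pi\mu\mid x\le L\}$, it bounds an open convex set $D\subset\{|\Im\eta|<\pi\mu\}$. The next lemma is the source of the uniformity in $b$.

\begin{lem}\label{lD}
The set $D$ contains a disk $|\eta|<L/C$, and $\lambda s_0$ is the only zero of $\chi^2$ in $\overline\HH$.
\end{lem}

\begin{proof}
Let $\pm\eta\notin\partial D$. Follow a continuous branch of $\chi$ around a large half-disk in $\HH$, starting at $v=\beta$. It traces a path from $-L-\ii\pi\mu$ to $L+\ii\pi\mu$. This path and its negative form a closed curve. Since $\chi^2-\eta^2=(\chi-\eta)(\chi+\eta)$, the winding number of that curve about $\eta$ counts the zeros of $\chi^2-\eta^2$. After two distant vertical segments are added and subtracted, the curve is the sum of one large loop and the truncated boundaries of $D$ and $-D$, all positively oriented. Therefore the number of zeros in $\HH$ is
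\begin{equation}\label{zeros}
1+\mathbf 1_D(\eta)+\mathbf 1_D(-\eta).
\end{equation}
On the other hand,
\[
\frac{\chi(\lambda s)}\Lambda=\int_{s_0}^sY(x)\Bigl(\frac{x}{(1-\kappa')x-\kappa'}\Bigr)^{1/2}\dd x .
\]
On a fixed disk about $s_0$, the square of the right side is analytic, depends continuously on $\kappa'\in[0,1]$, and has a zero of order exactly three at $s_0$. By compactness, $|\chi(\lambda s)|\ge L/C$ on a fixed small circle about $s_0$. By Rouch\'e's theorem, $\chi^2-\eta^2$ has at least three zeros if $|\eta|<L/C$. So \eqref{zeros} shows that $D$ contains a dense subset of this disk. Being open and convex, it contains the whole disk. Taking $\eta=0$ in \eqref{zeros} gives the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tmap}]
Follow a continuous branch $\chP=\rho\,\e^{\ii\psi}$ around the boundary of $\HH$, using \eqref{chP}. Both real half-axes are mapped onto the line $\Im\eta=-\pi\mu$, from left to right. The angle $\psi$ increases from $-\pi$ to $0$ on $(0,\infty)$, from $0$ to $\pi$ around $\infty$, and from $\pi$ to $2\pi$ on $(-\infty,0)$. It stays near $2\pi$ on a small arc around $0$. Thus $\chP^2$ has only its triple zero, and it has an analytic cube root $\xi_{\mathrm P}=\rho^{2/3}\e^{2\ii\psi/3}$. The boundary values of $\xi_{\mathrm P}$ form a polar graph traversed once. By the argument principle, $\xi_{\mathrm P}$ maps $\HH$ conformally onto
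\[
X_{\mathrm P}=\{\rho^{2/3}\e^{2\ii\psi/3}\mid\rho\ge0,\ -\pi\le\psi\le2\pi,\ \rho\sin\psi>-\pi\mu\}.
\]

By Lemma~\ref{lD}, $\chi^2$ also has an analytic cube root $\xi$, which we normalize by $\arg\xi\to0$ as $v\to+\infty$. The polar angle increases along $\gamma$, because $D$ is convex and contains $0$. Put $\psi_1:=\arg(L+\ii\pi\mu)$. The same argument shows that $\xi$ maps $\HH$ conformally onto the set $X$ of points $\rho^{2/3}\e^{2\ii\psi/3}$ satisfying
\[
\psi_1-\pi\le\psi\le\pi,\ \ \rho\sin\psi>-\pi\mu,\qquad\text{or}\qquad
\pi\le\psi\le2\pi+\psi_1,\ \ \rho\,\e^{\ii\psi}\in D .
\]
Here $\psi$ matters modulo $3\pi$. Since $D\subset\{|\Im\eta|<\pi\mu\}$, we have $X\subset X_{\mathrm P}$.

Hence $\varphi:=\xi_{\mathrm P}^{-1}\circ\xi\circ Z^{-1}$ maps $\Omega\cap\HH$ univalently into $\HH$. It is continuous up to the boundary and maps $[0,\infty)$ injectively into $(0,\infty)$. Reflection extends it univalently to $\Omega$. As $t\to\infty$ in $\overline\Omega\cap\overline\HH$, we have $\rho\to\infty$ and $-o(1)\le\psi\le\pi+o(1)$. So $\varphi(t)\to\infty$, and $\chP(\varphi(t))=\chi(Z^{-1}(t))$ for large $t$. Since $\chP(\zeta)-\zeta\to-\ii\pi\mu$, \eqref{chiinf} gives $\varphi(t)-t\to L$.
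\end{proof}

\subsection{Proof of Theorem~\ref{tscalar}}

In the lemmas of this subsection, $L\ge L_0$ with $L_0$ sufficiently large. We study
\[
M(t):=\e^{t-\varphi(t)}R_n(\varphi(t))\quad(t\in\overline\Omega),\qquad h(t):=\e^t-M(t)\quad(t\in\varGamma).
\]
The function $M$ is meromorphic in $\Omega$ and tends to $(-1)^n\e^{-L}$ at infinity. We first show that $h(\varGamma)$ is nearly a circle, by the Liouville--Green method \cite[Chaps.~6 and 10]{Olver}.

Let $T$ be the strip $|\Im\eta|\le\pi\mu$ with $D$ and the ray $\{x+\ii\pi\mu\mid x<L\}$ removed. Take $\arg\eta\in(\pi,2\pi+\psi_1]$ on $T$. By the last proof, $\zeta=\xi_{\mathrm P}^{-1}(\eta^{2/3})$ maps $T$ onto $\overline\HH\setminus(\varphi(\Omega)\cup\{0\})$, and $(\dd\eta/\dd\zeta)^2=1+\nu^2/\zeta^2$.

Parametrize the upper half of $\varGamma$ by $t=Z(\lambda s)$, $s\le\kappa$. The point $\zeta=\varphi(t)$ then corresponds to $\eta=\pm\chi(\lambda s)\in\gamma$, and
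\begin{equation}\label{deta}
\dd\eta=\tilde Y(s)\,\dd t,\qquad\Re(t-\eta)=-L .
\end{equation}

\begin{lem}\label{lLG}
All $\zeta_j$ lie in $\varphi(\Omega)$. On $T$,
\[
1-\e^{-\zeta}R_n(\zeta)=\mathrm{const}\cdot\e^{-\eta}\,\frac{1+\delta_0(\eta)}{1+\delta_1(\eta)},\qquad
|\delta_0|,\,|\delta_1|,\,|\delta_1'|\le\frac CL,\quad|\delta_0'|\le\frac C{|\eta|^2}.
\]
Also $|\delta_1''+\delta_1'|\le C|\eta|^{-2}$ on $T$, and $|\delta_1'|\le C|\eta|^{-2}$ on the part $s\le-1$ of $\gamma$.
\end{lem}

\begin{proof}
The function $\zeta^{-n}\e^{-\zeta/2}P_n(\zeta)$ is a multiple of $\sqrt\zeta\,K_{n+1/2}(\zeta/2)$, where $K_{n+1/2}$ is the modified Bessel function. Hence
\[
u_1:=\zeta^{-n}\e^{\zeta/2}P_n(-\zeta),\qquad u_0:=u_1-\zeta^{-n}\e^{-\zeta/2}P_n(\zeta)
\]
solve $4u''=(1+(\nu^2-1)\zeta^{-2})u$. We have $u_0/u_1=1-\e^{-\zeta}R_n(\zeta)$, and $u_0$ vanishes to order exactly $n+1$ at $0$. As functions of $\eta$, the products $U_j:=(\dd\eta/\dd\zeta)^{1/2}u_j$ satisfy
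\[
U''=\Bigl(\frac14+q\Bigr)U,\qquad q=\frac{\zeta^2(4\nu^2-\zeta^2)}{4(\zeta^2+\nu^2)^3}.
\]
The product $q\,\chP^2$ is a fixed function of $\zeta/\nu\in\overline\HH$. It is regular at $\ii$ and has finite limits at $0$ and $\infty$. Therefore $|q|\le C|\eta|^{-2}$.

As $\Re\eta\to-\infty$ in $T$, the difference $\eta-\zeta$ converges. As $\Re\eta\to+\infty$, we have $\zeta\to0$ and $\eta+\nu\log\zeta$ converges. So, up to nonzero constant factors, $U_1=\e^{\eta/2}(1+\delta_1)$ and $U_0=\e^{-\eta/2}(1+\delta_0)$, with $\delta_1\to0$ on the left and $\delta_0\to0$ on the right. Then $\delta_1''+\delta_1'=q(1+\delta_1)$ and $\delta_0''-\delta_0'=q(1+\delta_0)$. Variation of constants gives
\[
\delta_1(\eta)=\int_{-\infty}^\eta(1-\e^{x-\eta})\,q(1+\delta_1)\,\dd x,\qquad
\delta_0(\eta)=\int_\eta^{+\infty}(1-\e^{\eta-x})\,q(1+\delta_0)\,\dd x .
\]
For $\delta_0$, we integrate horizontally. For $\delta_1$, we follow $\gamma$ up to the height of $\eta$ and then go right; if $\Im\eta\le b-\pi\mu$, we integrate horizontally throughout. These paths lie in $T$, and both coordinates are nondecreasing along them. Thus the kernels are bounded by $2$, and Lemma~\ref{lD} gives
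\begin{equation}\label{path}
\int\frac{|\dd x|}{|x|^2}\le2\int_{\mathbb R}\min\{y^{-2},CL^{-2}\}\,\dd y\le\frac CL .
\end{equation}
Gronwall's inequality yields $|\delta_j|\le C/L$. In particular, $u_1\ne0$ on $T$. By symmetry and $P_n(0)\neq0$, all $\zeta_j$ lie in $\varphi(\Omega)$.

Differentiating the integral equations gives
\[
|\delta_j'(\eta)|\le C\int\e^{-|\Re(x-\eta)|}\,|x|^{-2}\,|\dd x|\le C/L .
\]
On horizontal paths, and on the part $s\le-1$ of $\gamma$, the slope is bounded, so the exponential decays with arc length. Since $|x|\ge1$ implies $|\eta|\le|x|(1+|x-\eta|)$, the integral is then at most $C|\eta|^{-2}$.
\end{proof}

We now move to the unit circle. The formula
\[
\Theta(Z(v)):=\frac{\sqrt{\beta+\lambda}+\sqrt{v-\beta}}{\sqrt{\beta+\lambda}-\sqrt{v-\beta}},
\]
extended by reflection, maps $\Omega$ conformally onto the exterior of the unit disk in the Riemann sphere. We identify $t\in\varGamma\cup\{\infty\}$ with $\sigma\in\mathbb R/2\pi\mathbb Z$ through $\Theta(t)=\e^{\ii\sigma}$. The upper half of $\varGamma$ corresponds to $0\le\sigma<\pi$, with
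\[
s=\kappa-(1+\kappa)x^2,\qquad x=\tan(\sigma/2).
\]
For a function $g$ on an interval, let $\|g\|_V$ be the sum of $\sup|g|$ and the total variation of $g$. This norm is submultiplicative.

\begin{lem}\label{lcircle}
We have $h=(-1)^n\e^{-L}f$ with $f=\e^{\ii\theta}(1+\delta)$, where:

(a) $\theta$ is smooth and increasing, $\theta(\sigma+2\pi)=\theta(\sigma)+2\pi\nu$, and $\ell:=1/\theta'$ satisfies $\sup\ell+\|\ell'\|_V\le C/L$ on a period;

(b) $\delta$ is $2\pi$-periodic, $|\delta|\le C/L$, and $\delta$ is Lipschitz in $\theta$ with constant $C/L$;

(c) $|\int f\,\dd\theta|\le C$ over every $\sigma$-interval of length at most $2\pi$.
\end{lem}

\begin{proof}
On the upper half of $\varGamma$, put $\theta:=\Im(t-\eta)+\pi\mu$. Then $\theta=0$ at $t=0$, and $\theta\to\pi\nu$ at infinity by \eqref{chiinf}. Since $h(\infty)=-(-1)^n\e^{-L}$, Lemma~\ref{lLG} and \eqref{deta} give the stated form of $h$, with
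\[
1+\delta=c_\delta\frac{1+\delta_0}{1+\delta_1},\qquad\delta|_{t=\infty}=0,\qquad c_\delta=1+O(1/L).
\]
Because $h(\bar t)=\overline{h(t)}$, we may extend by $\theta(-\sigma)=-\theta(\sigma)$ and $\delta(-\sigma)=\overline{\delta(\sigma)}$, and then continuously to $\mathbb R$ with the stated periodicity.

(a) By \eqref{deta}, $\ii\,\dd\theta=p(s)s^{-1/2}\,\dd t$. Also $\dd t=2\ii\sqrt{\beta+\lambda}\sqrt{\lambda s}\,\dd x$. Hence
\[
\Lambda\ell=\frac{B(x)}{1+x^2},\qquad B(x):=\frac1{(1+\kappa)p(s)} .
\]
By Lemma~\ref{lY}(c), $1/p\le C(1+|s|)$ and $\|(1/p)'\|_V\le C$ on $\mathbb R$. On $|x|\le2$, the function $B$ is therefore bounded, and $B'=-2x\,(1/p)'(s)$ satisfies $\|B'\|_V\le C$. For $|x|\ge2$, we have $s\le-4$ and $1/p(s)=|s|\,\tilde p(1/s)$, with $\tilde p$ smooth and positive on $[-\frac14,0]$. With $y=1/x$,
\[
\Lambda\ell=\frac{1-\kappa'y^2}{1+y^2}\;\tilde p\Bigl(-\frac{(1-\kappa')y^2}{1-\kappa'y^2}\Bigr).
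\]
This is smooth and positive for $(y,\kappa')\in[-\frac12,\frac12]\times[0,1]$. As $\Lambda\asymp L$, part (a) follows.

(b) The quantity $|\dd\eta/\dd\theta|=|\sqrt s/p(s)-1|$ is at most $C$ for $s\ge-1$, and there $|\dd\delta/\dd\eta|\le C/L$. For $s\le-1$, it is at most $C|s|^{3/2}$, and there $|\dd\delta/\dd\eta|\le C|\eta|^{-2}$. In the latter range,
\[
C|\eta|\ge|\eta|+L\ge|\Re t|=\lambda\int_0^{|s|}\sqrt{\frac y{y+\kappa}}\,\dd y\ge\frac{\Lambda|s|}2 .
\]
Thus $|\dd\delta/\dd\theta|\le C/L$ in both ranges.

(c) By symmetry, it suffices to treat intervals within each of three ranges. For $s\le-1$, \eqref{path} gives $\|\delta\|_V\le C/L$, and we integrate by parts. On $-1\le s\le0$, the increment of $\theta$ is $\lambda\int_0^1p(-y)(y+\kappa)^{-1/2}\dd y\le CL$. So $\int|\delta|\,\dd\theta\le C$ there, while $|\int\e^{\ii\theta}\dd\theta|\le2$.

The remaining range $0<s\le\kappa$ is the vertical side, where $\Re\eta=L$. Write
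\[
1+\delta_1=V_0+V_1\e^{L-\eta},\qquad V_0:=1+\delta_1+\delta_1',\quad V_1:=-\delta_1'\e^{\eta-L}.
\]
Then $|V_0'|=|V_1'|=|\delta_1''+\delta_1'|$. By Lemma~\ref{lLG} and \eqref{path}, the norms $\|V_0-1\|_V$, $\|V_1\|_V$ and $\|\delta_0\|_V$ are $O(1/L)$. A geometric series gives
\[
f=\sum_{k\ge0}g_k\e^{\ii\theta_k},\qquad
g_k:=c_\delta(1+\delta_0)\frac{(-V_1)^k}{V_0^{k+1}},\quad\theta_k:=\theta-k\Im\eta,\quad\sum_k\|g_k\|_V\le C .
\]
By \eqref{deta}, $\dd\theta/\dd\theta_k=(1+Y)/(1+(k+1)Y)$, which is monotone with values in $(0,1]$. Integration by parts in $\theta_k$ bounds the $k$th integral by $C\|g_k\|_V$. Summation proves (c).
\end{proof}

A bound on $|f|$ alone would cost a logarithmic factor when we pass from $M$ to its principal parts. The oscillation of $f$ removes that factor. Since $f$ is Lipschitz, its Fourier series $\sum_k\hat f_k\e^{\ii k\sigma}$ converges absolutely. Let $f_-$ be the sum over $k<0$, and let $f_+:=f-f_-$.

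\begin{lem}\label{lproj}
We have $\sup|f_-|\le CL^{-1/2}$.
\end{lem}

\begin{proof}
Fix $\sigma$. By Lemma~\ref{lcircle}(c) and integration by parts,
\begin{equation}\label{abel}
\Bigl|\int f(\sigma+\tau)g(\tau)\,\dd\tau\Bigr|\le C\,\|g\,\ell(\sigma+\cdot)\|_V
\end{equation}
on any subinterval of $[-\pi,\pi]$. Apply this to $g=1$ and to the smooth function $g=\frac12\cot\frac\tau2-\frac1\tau$. The conjugate function formula
\[
\frac1{2\pi}\,\mathrm{p.v.}\!\int_{-\pi}^\pi f(\sigma+\tau)\cot\frac\tau2\,\dd\tau=\ii\bigl(f(\sigma)-2f_-(\sigma)-\hat f_0\bigr)
\]
then reduces the lemma to
\begin{equation}\label{pv}
\mathrm{p.v.}\!\int_{-\pi}^\pi f(\sigma+\tau)\frac{\dd\tau}\tau=\ii\pi f(\sigma)+O(L^{-1/2}).
\end{equation}

Put $y:=\theta(\sigma+\tau)-\theta(\sigma)$, and first let $|y|\le\sqrt L$. Since $|\dd\log\ell/\dd\theta|=|\ell'|\le C/L$, we have
\[
\tau=\ell(\sigma)y\bigl(1+O(|y|/L)\bigr),\quad
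\frac{\dd\tau}\tau=\bigl(1+O(|y|/L)\bigr)\frac{\dd y}y,\quad
f(\sigma+\tau)=f(\sigma)\e^{\ii y}+O(|y|/L).
\]
This range lies inside $(-\pi,\pi)$ and contributes
\[
f(\sigma)\ \mathrm{p.v.}\!\int_{-\sqrt L}^{\sqrt L}\frac{\e^{\ii y}}y\,\dd y+O(L^{-1/2})=\ii\pi f(\sigma)+O(L^{-1/2}).
\]
On the two remaining intervals, $|\tau|\ge\ell(\sigma)\sqrt L/2$. There the function
\[
\frac{\ell(\sigma+\tau)}\tau=\frac{\ell(\sigma)}\tau+\int_0^1\ell'(\sigma+u\tau)\,\dd u
\]
has $V$-norm at most $CL^{-1/2}+C/L$. Now \eqref{abel} gives \eqref{pv}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{tscalar}]
By Lemma~\ref{lLG}, $r_n$ is well defined. The upper bound in \eqref{main} is the case $m=1$ of the upper bound in Theorem~\ref{tmat}, which we derive from the preceding lemmas in Section~\ref{s64}.

By Lemma~\ref{lcircle}, $\min|h|\ge(1-C/L)\e^{-L}$, and $h$ has winding number $2n+1$ on the unit circle. Suppose that $r$ has at most $n$ poles and $\sup_{S_b}|\e^z-r|<\min|h|$. Then $r$ has no pole in $S_b\cup\{\infty\}$, and $r-M=h-(\e^t-r)$ also has winding number $2n+1$. Transferred by $\Theta$, this function is meromorphic outside the unit disk and continuous up to the circle. Its winding number is the number of its poles there minus the number of its zeros. But it has at most $2n$ poles. This contradiction proves the lower bound.

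It remains to prove $E_n(b)\asymp1$ when $0\le L(n,b)<L_0$. The choice $r=0$ gives $E_n(b)\le1$. Since $\omega>\vartheta$, we have $\dd\mathcal L/\dd\mathcal M\le K'/K$. So the first $n'>n$ with $L(n',b)\ge L_0$ satisfies $L(n',b)\le L_0+\pi K'/K$. Therefore $E_n(b)\ge E_{n'}(b)\ge1/C$.
\end{proof}

\subsection{Proof of Theorem~\ref{tasym}}

In \eqref{LM}, $\varrho\sin\omega=\sin\vartheta$, so $\cos\frac\omega2\asymp1/\varrho$. The standard expansions of $\KK$ at $0$ and $1$ give
\begin{equation}\label{ratio}
\frac{\dd\mathcal M}{\dd\mathcal L}=\frac{\KK(\sin\frac\omega2)}{\KK(\cos\frac\omega2)}=\frac2\pi\log\varrho+O(1).
\end{equation}

\begin{proof}[Proof of (i)]
By \eqref{ratio}, the integrand of $\mathcal M$ is bounded. Hence $C\lambda\ge\pi\mu-b\ge2\mu\ge2b$. For $|v|\ge\lambda$ on the ray through $s_0$, \eqref{Z} gives
\[
Z(v)=v+\frac\beta2\Bigl(\log\frac{4v}\beta-1\Bigr)+O(\beta^2/|v|).
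\]
Inserting this into \eqref{period} and using Lemma~\ref{lint}, we obtain
\[
L-\ii\pi\mu=c\lambda(K'-\ii K)-\frac b\pi\Bigl(\log\frac{4\lambda}\beta-1-J\Bigr)+O(b^2/\mu).
\]
The imaginary part gives $\lambda=\pi^2\mu/K^2+O(b)$. With $\lambda\ge\mu/C$, this implies $\log\lambda=\log(\pi^2\mu/K^2)+O(b/\mu)$. Adding $K'/K$ times the imaginary part to the real part yields
\[
L=\frac{\pi K'}K\mu-\frac b\pi\Bigl(\log\frac{2\pi^3\mu}{K^2b}+1\Bigr)+O(b^2/\mu).
\]
This is the stated formula, and the order of $E_n(b)$ follows from Theorem~\ref{tscalar}.
\end{proof}

\begin{proof}[Proof of (ii)]
As long as $\mathcal L(\tau)\le2b$, \eqref{Lsize} gives $\tau\le C\beta$ and $\mathcal L(\tau)\asymp\tau^{3/2}\beta^{-1/2}$. Thus $\varrho\asymp\beta/\tau\asymp(b/\mathcal L)^{2/3}$. Integration of \eqref{ratio} shows that
\begin{equation}\label{wide}
\frac{\mathcal M}\pi=\frac b\pi+\frac4{3\pi^2}\mathcal L\log\frac b{\mathcal L}+O(\mathcal L)\qquad(0<\mathcal L\le2b).
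\end{equation}
By Theorem~\ref{tscalar}, there is an absolute $C_*$ such that, for small $\varepsilon$, we have $E_n(b)>\varepsilon$ when $L\le L_\varepsilon-C_*$, and $r_n$ has error at most $\varepsilon$ when $L\ge L_\varepsilon+C_*$. Evaluating \eqref{wide} at $\mathcal L=L_\varepsilon\pm C_*$ proves both assertions.
\end{proof}

\subsection{Proofs of Theorems~\ref{tmat} and~\ref{teig}}\label{s64}

We use the positivity of the double-layer potential \cite{DD}, in the way it is used for Faber transforms of bounded convex sets in \cite{BR}.

\begin{proof}[Proof of Theorem~\ref{tmat}]
By continuity, we may assume that $W(A)$ lies in the interior of $S_b$. Integrals over $\varGamma$ are understood as limits of integrals over $\varGamma\cap\{|t|\le R\}$. Put
\[
\dd\Pi:=\frac1{2\pi\ii}(tI-A)^{-1}\dd t,\qquad\dd P:=\dd\Pi+(\dd\Pi)^* .
\]
If $\mathbf n$ is the outer unit normal at $t$, then
\[
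\dd P=\frac1{2\pi}(tI-A)^{-1}\bigl[\bar{\mathbf n}(tI-A)+\mathbf n(tI-A)^*\bigr]\bigl((tI-A)^{-1}\bigr)^*|\dd t| .
\]
This is positive semidefinite, since $S_b$ is convex and contains $W(A)$. Closing the contour across the strip gives $\int g\,\dd\Pi=g(A)$ for $g$ bounded and analytic on $S_b$. In particular, $\int\dd P=2I$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{dl}
\Bigl\|\int g\,\dd P\Bigr\|_2\le2\sup_\varGamma|g|
\end{equation}
for every bounded continuous $g$ on $\varGamma$.

Let $\mathcal A$ be the class of functions analytic in $\Omega$ and continuous on $\overline\Omega\cup\{\infty\}$. If $g\in\mathcal A$ and $g(\infty)=0$, then closing the contour through $\Omega$ gives $\int g\,\dd\Pi=0$.

Put $h_\pm:=(-1)^n\e^{-L}f_\pm$. Then $h_-$ and $\overline{h_+}$ are boundary values of members of $\mathcal A$. Let $r^\circ(t):=\sum_jw_j/(t-z_j)$. This is the sum of the principal parts of $M$, so $M-r^\circ\in\mathcal A$. On $\varGamma$,
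\[
\e^t-r^\circ-h_+=M-r^\circ+h_-\in\mathcal A .
\]
Now take $g:=h_+-h_+(\infty)$. Both $\e^t-r^\circ-g$ and $\bar g$ extend from $\varGamma$ to members of $\mathcal A$ that vanish at infinity. Consequently,
\[
\exp(A)-r^\circ(A)=\int g\,\dd\Pi=\int g\,\dd P=\int h_+\,\dd P-2h_+(\infty)I .
\]
Since $h_+(\infty)=-(-1)^n\e^{-L}-h_-(\infty)$, we arrive at
\[
\exp(A)-r_n(A)=\int h_+\,\dd P+2h_-(\infty)I .
\]
By \eqref{dl}, the norm of the right side is at most $\e^{-L}(2\sup|f|+4\sup|f_-|)$. Lemmas~\ref{lcircle} and~\ref{lproj} give the upper bound. The lower bound follows from that in \eqref{main} by taking $A=zI$ with $z\in S_b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{teig}]
Write $\exp(A)-r_n(A)$ as a Cauchy integral over $\varGamma_A$, and bound the scalar factor $\e^t-r_n(t)$ by \eqref{main}.
\end{proof}

\section{Concluding remarks}\label{s7}

We have determined the best error of rational approximation to $\e^z$ on $S_b$ up to absolute constants, uniformly in the degree and the width. For large $L$, Formula~\eqref{rA} attains it within a factor $2+o(1)$ for all matrices with numerical range in $S_b$.

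Several points remain open. We have not closed the gap between the constants $1$ and $2$ in \eqref{main} for fixed $b>0$, nor computed values of $C$ and $L_0$. All bounds assume exact arithmetic, and we report no numerical experiments. The weights $w_j$ may be large, so cancellation must be examined before the formula is used in fixed precision. It would be useful to know the optimal number of resolvents under a bound on the weights.

\appendix
\section{Proof of Lemma~\ref{lint}}\label{app}

We use classical facts on Legendre functions; see \cite[Chap.~7]{Leb} and \cite[Chap.~14]{DLMF}. For $a>0$ and $x>-1$, the Legendre function of the second kind is
\[
Q_x(\cosh a)=\int_a^\infty\frac{\e^{-(x+1/2)y}\,\dd y}{\sqrt{2\cosh y-2\cosh a}}
=\int_{\e^a}^\infty\frac{s^{-x-1}\,\dd s}{\sqrt{s^2-2s\cosh a+1}} .
\]
Continue $\e^a$ to $\e^{\ii\omega}$ through $\{|s|>1\}\cap\HH$. In terms of the Ferrers functions, this gives
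\[
F_x(\omega)=Q_x(\cos\omega+\ii0)=\mathsf Q_x(\cos\omega)-\tfrac{\ii\pi}2\mathsf P_x(\cos\omega).
\]
The values of degree $\pm\frac12$ \cite[\S14.5(v)]{DLMF} give the formula for $F_{-1/2}$, as well as
\[
F_{1/2}(\omega)=(\KK-2\EE)(\cos\tfrac\omega2)+\ii\,(\KK-2\EE)(\sin\tfrac\omega2).
\]
At $\omega=\vartheta$, the imaginary part vanishes. Legendre's relation with $\EE(\sin\frac\vartheta2)=K/2$ shows that the real part is $-\pi/K=-1/c$.

Finally, the identity $\mathsf P_{x+1}\mathsf Q_x-\mathsf P_x\mathsf Q_{x+1}=1/(x+1)$ reads
\[
\Im\bigl(F_x\overline{F_{x+1}}\bigr)=\frac{\pi}{2(x+1)}.
\]
Differentiate this at $x=-\frac12$, with $\omega=\vartheta$. The term containing $\partial_xF_x$ drops out, because $F_{1/2}(\vartheta)$ is real and $\mathsf P_x=\mathsf P_{-x-1}$ makes $\partial_xF_x$ real at $x=-\frac12$. Since $\partial_xF_{x+1}=-J/c$ there, we get $(K\Re J+K'\Im J)/c=-2\pi$. This is the last assertion. \qed

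\end{document}
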